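\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Os}{\mathcal{O}_*}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{How Well Can an EMA Be Scaled?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling rules replace $N$ steps of stochastic gradient descent by $n=N/\kappa$ steps on batches that are $\kappa$ times larger. The known rules, including $\hat\rho=\rho^\kappa$ for the momentum of an Exponential Moving Average (EMA) of the weights, reproduce the law of the trained model with an error of order $1/n$. We ask how small this error can be made by \emph{any} algorithm with the same data and the same number of sequential steps. For Gaussian gradient noise with known covariance, the answer depends on whether the model is averaged. For the last iterate, every algorithm has error $\Omega(1/(n\log^4n))$ once $\kappa\gtrsim\log^4n$, so linear scaling is optimal up to logarithms. For the EMA this barrier disappears. If the EMA averages over $M$ large-batch steps, its law can be reproduced to total variation $\mathcal O(\min(n,M)^{-p})$ for every $p$. This holds for smooth non-convex losses, and when the EMA acts as a teacher. The barrier returns when $M\lesssim\log^{-4}n$. On a polynomial scale, the best order of accuracy therefore jumps from one to infinity when the horizon of the EMA reaches one large-batch step.
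\end{abstract}

\section{Introduction}

A training recipe is often tuned at one batch size and run at another. For Stochastic Gradient Descent (SGD), the \emph{SGD Scaling Rule} transfers a recipe from batch size $B$ to $\kappa B$ by using the learning rate $\hat\eta=\kappa\eta$ \citep{krizhevsky,goyal}. Many recipes also keep a \emph{model EMA}, $\zeta_{k+1}=\rho\zeta_k+(1-\rho)\theta_k$, of the \emph{target model} $\theta$. The EMA may be the model that is deployed, and it may enter the loss as a teacher. \citet{busbridge} introduced the \emph{EMA Scaling Rule} $\hat\rho=\rho^\kappa$ and showed that the two rules together preserve the law of $(\theta,\zeta)$ to first order in the step size.

They also examined numerically whether $\rho^\kappa$ is the best momentum, and pointed out that the EMA adds its own discretization error to that of the optimizer. This leads to a broader question. \emph{Is first-order error a defect of these rules or an unavoidable cost of large batches, and is that cost higher for the EMA than for its target model?} To make the question precise, we keep the resources of a scaling rule and drop every other restriction.

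\begin{definition}[Scaling Procedure, informal; see Section~\ref{sec:formal}]
Given a baseline run of $N=\kappa n$ steps at batch size $B$, a scaling procedure is any randomized algorithm that evaluates $n$ stochastic gradients at batch size $\kappa B$ and returns a model. Its error is the distance between the law of this model and the law of the model returned by the baseline.
\end{definition}

The answer is governed by one number.

\begin{definition}[EMA Horizon]
The horizon of the EMA, measured in large-batch steps, is
\[
M=\frac1{\kappa(1-\rho)}.
\]
\end{definition}

The scaled momentum $\rho^\kappa$ is close to one when $M\gg1$ and close to zero when $M\ll1$. Our results are as follows, and are summarized in Table~\ref{tab:summary}.
\begin{enumerate}
\item A scaling procedure can reproduce the final EMA to total variation $\mathcal O(\min(n,M)^{-p})$, for every $p$ and uniformly in $\kappa$ (Theorem~\ref{thm:ema}). The loss may be non-convex, and both the loss and the noise covariance may depend on the EMA. Tuning the momentum alone cannot improve on first order (Section~\ref{sec:simple}).
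\item No procedure reproduces the target model, or an EMA with $M\lesssim\log^{-4}n$, to better than first order, up to logarithms (Theorem~\ref{thm:barrier}). The bound allows adaptive batch size schedules, and allows the minibatches within a step to be evaluated at different parameters. In these regimes the existing rules are nearly optimal among all algorithms.
\item The link between the two results is that $n_+$ \emph{additional} large-batch steps suffice to reproduce the entire small-batch trajectory to total variation $\mathcal O(n_+^{-p})$, whatever $n$ and $\kappa$ are (Theorem~\ref{thm:path}). An EMA makes inefficient use of its most recent data, and this inefficiency pays for the additional steps.
\end{enumerate}
These results are information-theoretic. The constants in the upper bounds grow with the dimension, and we do not propose the procedure for training large networks (Appendix~\ref{app:limits}).

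\begin{table}[t]
\centering\small
\caption{Error in reproducing the baseline with $n$ large-batch steps. The last row is the regime analyzed by \citet{busbridge}.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Model to reproduce & Existing rules & Best procedure\\
\midrule
Target model of plain SGD, $\kappa\gtrsim\log^4n$ & $\mathcal O(1/n)$ & $\Omega(1/(n\log^4n))$\\
EMA with $M\lesssim\log^{-4}n$ & $\mathcal O(1/n)$ & $\Omega(1/(n\log^4n))$\\
EMA with $M$ proportional to $n$ & $\Theta(1/n)$ & $\mathcal O(n^{-p})$ for every $p$\\
\bottomrule
\end{tabular}
\end{table}

\section{The limits of scaling}

We first explain informally why averaging matters, and then state the theorems.

\subsection{Background and an informal discussion of scaling procedures}
\label{sec:informal}

Write $x=(\theta,\zeta)\in\R^{2d}$, and let $\nabla f(x)$ be the gradient in $\theta$ of the loss $f$. The baseline starts at $\theta_0=\zeta_0=0$ and runs $N=\kappa n$ iterations of
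\begin{equation}\label{eq:baseline}
\theta_{k+1}=\theta_k-\eta\,\mathbf g_k,\qquad
\mathbf g_k\sim\Nor\big(\nabla f(x_k),\,\eta^{-1}\Sigma(x_k)\big),\qquad
\zeta_{k+1}=\rho\,\zeta_k+(1-\rho)\,\theta_k,
\end{equation}
where $\kappa,n$ are positive integers, $\eta=1/N$ and $0\le\rho<1$. This is the model of \citet{busbridge} with Gaussian noise, after absorbing their time horizon and noise level into $f$ and $\Sigma$. Their analysis takes $1-\rho=\beta_0\eta$ with $\beta_0$ fixed, which gives $M=n/\beta_0$. We write $h=\kappa\eta=1/n$, so a gradient at batch size $\kappa B$ has covariance $h^{-1}\Sigma$.

Suppose that $\nabla f$ and $\Sigma$ are constant. Then $-\theta_N$ is the sample mean of the $N$ gradients, an efficient estimator of $\nabla f$. A procedure that imitates its law for every value of $\nabla f$ must be equally efficient, so it has no data to spare. The same rigidity holds, in the continuous-time limit, for the losses $-\log\cosh(\theta+z)$. For these, efficiency also requires following the path \emph{within} a large batch. The two requirements conflict at order $1/n$.

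The EMA behaves differently. Unrolling $L$ iterations gives
\begin{equation}\label{eq:unroll}
\zeta_{k+L}=\zeta_k+(1-\rho^L)(\theta_k-\zeta_k)+\sum_{j=1}^L(1-\rho^{L-j})(\theta_{k+j}-\theta_{k+j-1}).
\end{equation}
When $L(1-\rho)\ll1$, the weights $1-\rho^{L-j}$ form a linear ramp. A mean with such weights has an effective sample size of only $\frac34L$. For a constant gradient, the last $K\ll M$ large-batch steps can thus be imitated with about $\frac34K$ steps. We will show that most of this saving survives for general losses, to every order of accuracy.

The saved steps are spent earlier in training on a reserve of gradient measurements near the current model. From the reserve we synthesize independent small-batch gradients one at a time, each at the point where the simulated run needs it. Large-batch steps then restore exactly the information that was used. A reserve of bounded size can drive the simulation for as long as the model stays nearby.

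\subsection{Scaling as the simulation of one experiment by another}
\label{sec:formal}

Fix an integer $s\ge4$ and a number $\Lambda\ge1$. Let $\mathcal F$ be the class of losses such that $|\nabla f(0)|\le\Lambda$ and the derivatives of $\nabla f$ in $x$ of orders $1,\dots,s$ are continuous and bounded by $\Lambda$. We assume that $\sigma=\Sigma^{1/2}$ is $C^s$, and that $\sigma$, $\sigma^{-1}$ and the derivatives of $\sigma$ up to order $s$ are bounded by $\Lambda$.

\begin{definition}[Scaling Procedure and Parallel Procedure]
A procedure is a randomized algorithm that knows everything in \eqref{eq:baseline} except $f$, takes $n$ steps, and returns $Y\in\R^d$.
\begin{enumerate}
\item In each step, a \emph{scaling procedure} chooses one point $x$ and receives a fresh draw from $\Nor(\nabla f(x),h^{-1}\Sigma(x))$.
\item In each step, a \emph{parallel procedure} chooses any number of points at once, and receives an independent draw from $\Nor(\nabla f(x),\eta^{-1}\Sigma(x))$ for each chosen point $x$. It makes at most $N$ draws in total.
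\end{enumerate}
In both cases the choices may depend on the results of earlier steps.
\end{definition}

Parallel procedures include scaling procedures, as well as batch size schedules such as the Progressive Scaling of \citet{busbridge} when these have $n$ steps. We prove upper bounds for the smaller class and lower bounds for the larger one. For $X\in\{\theta_N,\zeta_N\}$, let
\[
\Err(Y,X)=\sup_{f\in\mathcal F}\,\sup_{g\in\mathcal G}\,\big|\E g(Y)-\E g(X)\big|,
\]
where $\mathcal G$ consists of the $C^4$ functions whose derivatives of orders $0,\dots,4$ are bounded by one. We write $\TV(Y,X)$ for the total variation distance between the two laws, so that $\Err\le2\sup_f\TV$.

\begin{theorem}[A slow EMA scales to every order; proof in Appendix~\ref{app:ema}]\label{thm:ema}
Let $p\ge1$ be an integer and $s\ge20p+4$. There is a constant $C=C(p,d,\Lambda)$ such that, for all $n$, $\kappa$ and $\rho$, some scaling procedure satisfies
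\[
\sup_{f\in\mathcal F}\TV(Y,\zeta_N)\le C\min(n,M)^{-p}.
\]
\end{theorem}

\begin{theorem}[First-order barrier; proof in Appendix~\ref{app:barrier}]\label{thm:barrier}
Let $\Sigma=I$. There are positive constants $c,C,n_0$, depending only on $(s,d,\Lambda)$, such that the following holds for $n\ge n_0$ and every parallel procedure.
\begin{enumerate}
\item[(i)] If $M\le c/\log^4n$, then $\Err(Y,\zeta_N)\ge c/(n\log^4n)$.
\item[(ii)] If $\kappa\ge(\log^4n)/c$, then $\Err(Y,\theta_N)\ge c/(n\log^4n)$ for every $\rho$.
\end{enumerate}
Both bounds hold already on the losses that do not depend on $\zeta$. In case (i), the EMA Scaling Rule has error at most $C/n$ on all of $\mathcal F$. In case (ii), the SGD Scaling Rule has error at most $C/n$ on the losses that do not depend on $\zeta$.
\end{theorem}

The two theorems locate the transition.

\begin{corollary}[Optimal order of scaling]
Let $\Sigma=I$ and $M=n^{\gamma+o(1)}$. If $\gamma<0$, the smallest achievable error for the EMA is $n^{-1+o(1)}$. If $\gamma>0$, it is $\mathcal O(n^{-p})$ for any given $p$, provided $s$ is large enough. Moreover, if $1-\rho=\beta_0\eta$ and $\kappa\gg\log^4n$, then the EMA of a run can be reproduced to every order, while the target model of the same run cannot be reproduced to any order above one.
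\end{corollary}

The reserve described in Section~\ref{sec:informal} gives the following result, which is the first half of the proof of Theorem~\ref{thm:ema}.

\begin{theorem}[Trajectories at an additive cost; proof in Appendix~\ref{app:path}]\label{thm:path}
Let $p\ge1$ be an integer and $s\ge4p+4$. There is a constant $C=C(p,d,\Lambda)$ with the following property. For all $n,\kappa,\rho$ and all integers $0\le n'\le n$ and $n_+\ge1$, there is an algorithm that uses at most $n'+n_+$ gradients at batch size $\kappa B$ and returns a sequence whose law is within total variation $Cn_+^{-p}$ of the law of $(x_0,x_1,\dots,x_{\kappa n'})$, for every $f\in\mathcal F$.
\end{theorem}

\section{Tuning the momentum in a simple setting}
\label{sec:simple}

\citet{busbridge} observed that the empirically best momentum departs from $\rho^\kappa$ at large $\kappa$. One might hope that a corrected formula raises the order of accuracy. It does not, even for a constant gradient, because one parameter cannot correct both the mean and the variance.

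\begin{proposition}[No momentum improves on first order]
Let $d=1$, $\Sigma=1$, $\kappa=\kappa_n\ge2$ and $1-\rho=\beta_0\eta$ with $\beta_0>0$ fixed. Let $\hat\zeta_n$ be the final EMA of SGD at batch size $\kappa B$, with learning rate $\kappa\eta$ and any momentum $\hat\rho_n\in[0,1]$. Then $\liminf_n n\Err(\hat\zeta_n,\zeta_N)>0$.
\end{proposition}

\begin{proof}
Take $f=-\theta$. Write $\rho=e^{-\beta/N}$ and $\hat\rho_n=e^{-\hat\beta/n}$, so that $\beta\to\beta_0$. Put $A_N(\beta)=\frac1N\sum_{i=0}^{N-1}e^{-\beta i/N}$ and $A(\beta)=\int_0^1e^{-\beta t}dt$. By \eqref{eq:unroll},
\[
\zeta_N\sim\Nor\big(1-A_N(\beta),\;1-2A_N(\beta)+A_N(2\beta)\big),
\]
and likewise for $\hat\zeta_n$. The means and variances lie in $[0,1]$. Suppose that the error is $o(1/n)$ along a subsequence. The test functions $\cos$ and $\sin$ then give $A_n(j\hat\beta)=A_N(j\beta)+o(1/n)$ for $j=1,2$. Since $|A_n-A|\le1/n$ and $A$ is strictly decreasing, $\hat\beta\to\beta_0$. For bounded $\beta$ we have $A_N(\beta)=A(\beta)(1+\beta/(2N)+\mathcal O(N^{-2}))$. Taking logarithms and applying the mean value theorem,
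\[
(\hat\beta-\beta)\big[(\log A)'(j\beta_0)+o(1)\big]=-\frac{\beta_0}2\Big(\frac1n-\frac1N\Big)+o(1/n),\qquad j=1,2.
\]
As $\frac1n-\frac1N\ge\frac1{2n}$, this forces $(\log A)'(\beta_0)=(\log A)'(2\beta_0)$. But $\log A$ is strictly convex.
\end{proof}

\section{Related work}

{\bf Scaling rules}~
Approximations by stochastic differential equations (SDEs) \citep{litaie} justify the scaling rules for SGD \citep{lima}, for adaptive optimizers \citep{malladi} and for the model EMA \citep{busbridge}. The last of these is the closest work to ours. It bounds the error of one rule to first order on smooth test functions, under more general noise than we allow. \citet{lima} give conditions under which linear scaling must fail, and \citet{dang} find that none of a large family of rules for Muon is best across training settings. These works concern hyperparameter choices for a given optimizer. We know of no earlier lower bound for reproducing a training run that covers all algorithms, and of no earlier procedure that exceeds first order on general losses with the same budget.

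{\bf Averaging and batch size}~
\citet{zhang} and \citet{ligu} study how an EMA changes the risk and the critical batch size on quadratic problems. Their goal is a small loss, whereas ours is to reproduce the law of a prescribed run.

{\bf High-accuracy simulation}~
Higher-order weak schemes for SDEs \citep{kloeden} assume exact access to the drift. Extrapolation \citep{talay} combines expectations from several runs with signed weights, and does not return a sample. For sampling a Gibbs measure from stochastic gradients, \citet{chatterji} prove information-theoretic lower bounds and \citet{chen} give high-accuracy algorithms. Those results count queries up to constant or logarithmic factors. In our problem a factor $1+o(1)$ in the budget changes the answer.

{\bf Comparison of experiments}~
Our question is an adaptive version of the deficiency of \citet{lecam}. \citet{genon} prove that observing a diffusion is asymptotically equivalent to observing its Euler scheme. Our proofs borrow several ideas. Lemma~\ref{lem:thin} is a form of Gaussian data thinning \citep{rasines,neufeld}. Feeding a sequential algorithm from a buffer of stored observations is a device from bandits with delayed feedback \citep{joulani}. Lemma~\ref{lem:expand} is a discrete small-noise expansion in the style of \citet{watanabe}. Lemma~\ref{lem:sample} follows the approach of \citet{lou}, who build a signed kernel and sample from its positive part. The $\tanh$ drifts in the lower bound are those whose bridges are Brownian \citep{benjamini}.

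\section{Conclusion}

For the last iterate of SGD, first-order error is a cost of large batches that no algorithm avoids, up to logarithms. The same is true for an EMA whose horizon is well below one large-batch step, and there the rule $\hat\rho=\rho^\kappa$ is nearly optimal. Once the horizon is a positive power of the number of steps, first-order error is only a property of the rule: the same number of large-batch gradients suffices to reproduce the EMA to every order. In this sense a model EMA is easier to scale than its target model. It remains open whether a procedure as cheap as SGD can realize part of this gain.

\appendix

\section{Limitations}
\label{app:limits}

\begin{enumerate}
\item The upper bounds assume Gaussian gradient noise whose covariance function is known and non-degenerate. We do not prove them for other noise. For the lower bound, these assumptions only strengthen the statement.
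\item The procedure fits local polynomials in $2d$ variables, so its constants are large and grow with $d$ and $p$.
\item Theorem~\ref{thm:ema} concerns the EMA at a final time that is fixed in advance.
\item The barrier applies to the exact data budget of a scaling rule. By Theorem~\ref{thm:path}, $n^\gamma$ additional steps remove it, for any $\gamma>0$ and sufficiently smooth losses.
\item We do not know whether the logarithms in Theorem~\ref{thm:barrier} are needed, or what the optimal error is when $\log^{-4}n\ll M\le n^{o(1)}$.
\end{enumerate}

\section{Preliminary estimates}

Throughout the appendices, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $d$, $\Lambda$ and $p$ (or $s$, in Appendix~\ref{app:barrier}). They never depend on $n$, $\kappa$, $\rho$ or $f$. For a random variable, $X=\Os(a)$ means that $\|X\|_{L^r}\le C_r\,a$ for every $r<\infty$. Other notation is local to each appendix. The two lemmas here are routine.

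\begin{lemma}[Moments]\label{lem:moments}
We have $x_k=\Os(1)$, and $\max_{j\le L}|x_{k+j}-x_k|=\Os(\sqrt{L\eta})$ whenever $k+L\le N$.
\end{lemma}

\begin{proof}
Set $\theta_k=0$ for $k<0$. Then $\zeta_k=\sum_{i\ge1}p_i\theta_{k-i}$, where the weights $p_i=(1-\rho)\rho^{i-1}$ sum to one. In particular $|\zeta_k|\le\max_{j\le k}|\theta_j|$. The drift grows at most linearly and $\sigma$ is bounded, so the Burkholder and Gr\"onwall inequalities give both claims for $\theta$. Minkowski's inequality transfers them to $\zeta$.
\end{proof}

\begin{lemma}[Short horizons]\label{lem:short}
Let $dX_t=-\nabla f(X_t,X_t)\,dt+\sigma(X_t,X_t)\,dW_t$ with $X_0=0$, and let $\tau=\eta/(1-\rho)=M/n$. For $f\in\mathcal F$ and $g\in\mathcal G$, both $\E g(\theta_N)$ and $\E g(\zeta_N)$ are within $C\tau$ of $\E g(X_1)$.
\end{lemma}

\begin{proof}
Let $e_k=\theta_k-\zeta_k=\sum_ip_i(\theta_k-\theta_{k-i})$. Since $\sum_ip_i\,i\eta=\tau$, Lemma~\ref{lem:moments} gives $\E|e_k|^2\le C\tau$. If $V$ is a bounded Lipschitz vector field, then $|\E[V(\theta_k)\cdot(\theta_k-\theta_{k-i})]|\le Ci\eta$. Indeed, replacing $V(\theta_k)$ by $V(\theta_{k-i})$ costs $Ci\eta$, and after this replacement only the drift contributes. Hence $|\E[V(\theta_k)\cdot e_k]|\le C\tau$. A Taylor expansion in $\zeta$ now shows that
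\begin{equation}\label{eq:psi}
|\E\psi(x_k)|\le C\tau
\end{equation}
whenever $\psi(\theta,\theta)=0$, $\partial_\zeta^2\psi$ is bounded, and $\theta\mapsto\partial_\zeta\psi(\theta,\theta)$ is bounded and Lipschitz. Taking $\psi=g(\zeta)-g(\theta)$ reduces the lemma to the claim for $\theta_N$.

The derivatives of the SDE solution in its starting point, of orders one to four, have moments bounded uniformly in that point \citep[Chapter~2]{krylov}. Thus $u_k(\theta)=\E[g(X_1)\mid X_{k\eta}=\theta]$ has derivatives up to order four bounded by $C$. Let $\mathcal L_x=-\nabla f(x)\cdot\nabla+\frac12\Sigma(x):\nabla^2$. Taylor's formula for one iteration and Dynkin's formula for the SDE give
\[
\E\big[u_{k+1}(\theta_{k+1})-u_k(\theta_k)\big]=\eta\,\E\big[(\mathcal L_{(\theta_k,\zeta_k)}-\mathcal L_{(\theta_k,\theta_k)})u_{k+1}(\theta_k)\big]+\mathcal O(\eta^2).
\]
The expectation on the right is $\mathcal O(\tau)$ by \eqref{eq:psi}. Sum over $k$ and use $\eta\le\tau$.
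\end{proof}

\section{Reproducing the trajectory: proof of Theorem~\ref{thm:path}}
\label{app:path}

Let $b=-\sigma^{-1}\nabla f$. Call a draw from $\Nor(t\,b(x),tI)$ an \emph{observation of length $t$ at $x$}. Since $\sigma$ is known, a large-batch gradient is equivalent to an observation of length $h$. A baseline iteration is $\theta_{k+1}=\theta_k+\sigma(x_k)y$, where $y$ is an observation of length $\eta$ at $x_k$, together with the EMA update.

\subsection{A reserve of observations}

Let $A\in\R^{m\times d}$ be unknown. Write $V\sim\mathcal R(S)$ if the $m\times d$ matrix $V$ has mean $SA$ and independent Gaussian columns with covariance $S$.

\begin{lemma}[Deposits and withdrawals]\label{lem:thin}
Let $V\sim\mathcal R(S)$, $\phi\in\R^m$ and $t>0$.
\begin{enumerate}
\item[(a)] If $y\sim\Nor(tA^\top\phi,tI)$ is independent of $V$, then $V+\phi y^\top\sim\mathcal R(S+t\phi\phi^\top)$.
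\item[(b)] Suppose that $S-t\phi\phi^\top\succ0$. With an independent $\xi\sim\Nor(0,I)$, let
\[
y=t\,V^\top S^{-1}\phi+(t-t^2\phi^\top S^{-1}\phi)^{1/2}\,\xi.
\]
Then $y\sim\Nor(tA^\top\phi,tI)$, and $V-\phi y^\top\sim\mathcal R(S-t\phi\phi^\top)$ is independent of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. In (b), the hypothesis gives $t\phi^\top S^{-1}\phi<1$. The columns do not interact, so take $d=1$. Then $y$ has mean $tA^\top\phi$ and variance $t$, and $\operatorname{Cov}(V,y)=t\phi$. So $V-\phi y$ is uncorrelated with $y$, and has mean $(S-t\phi\phi^\top)A$ and covariance $S-t\phi\phi^\top$. The pair is jointly Gaussian.
\end{proof}

\subsection{Exact simulation for a polynomial drift}

Let $q=4p+4$, and let $m$ be the dimension of the space of polynomials of degree less than $q$ on $\R^{2d}$. Fix nodes $z_1,\dots,z_m$ in the unit ball at which interpolation in this space is unique, and let $\phi=(\phi_1,\dots,\phi_m)$ be the Lagrange basis. Then $\phi(z_l)$ is the $l$-th unit vector and $\sum_l\phi_l\equiv1$. Fix an integer $R\ge1+(m^2+1)\sup_{|v|\le1}|\phi(v)|^2$.

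The following routine simulates a block of $L$ baseline iterations from a state $x$, within a radius $\epsilon\le1$. It keeps a reserve $(S,V)$ and a finitely supported measure $\nu\ge0$ on the unit ball, which records its debts. All three start at zero. To \emph{deposit at $v$} means to take a large-batch step at $x+\epsilon v$ and apply Lemma~\ref{lem:thin}(a) with $\phi(v)$ and $t=h$.

First deposit $R$ times at each node, so that $S=RhI$. Then repeat the following $L$ times.
\begin{enumerate}
\item Write the current simulated state as $x+\epsilon v$. If $|v|>1$, stop.
\item Withdraw $y$ by Lemma~\ref{lem:thin}(b) with $\phi(v)$ and $t=\eta$. Use $y$ to perform one baseline iteration. Add an atom of weight $\eta$ at $v$ to $\nu$.
\item If the mass of $\nu$ is at least $m^2h$, replace $\nu$ by a nonnegative measure on at most $m^2$ of its atoms with the same value of $\int\phi\phi^\top d\nu$. Then choose an atom of weight at least $h$, deposit there, and reduce its weight by $h$.
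\end{enumerate}
The replacement in step 3 exists by Carath\'eodory's theorem for cones. It preserves the mass of $\nu$ because $\sum_l\phi_l\equiv1$, so an atom of weight at least $h$ exists. All choices are made by a fixed deterministic rule.

\begin{lemma}[Exact simulation]\label{lem:exact}
The routine is well defined and takes at most $mR+L/\kappa$ large-batch steps, all within distance $\epsilon$ of $x$. If $b$ is a polynomial of degree less than $q$, its output has exactly the law of the baseline started at $x$ and stopped on leaving that ball.
\end{lemma}

\begin{proof}
Since $\eta\le h$, induction shows that the mass of $\nu$ is below $m^2h$ after step 3 and below $(m^2+1)h$ at all times. By construction $S=RhI-\int\phi\phi^\top d\nu$. Therefore $S\succeq hI$ both before and after each withdrawal, so withdrawals are allowed. The total mass added to $\nu$ is at most $L\eta$, so step 3 makes at most $L\eta/h=L/\kappa$ deposits.

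If $b$ is a polynomial, write $b(x+\epsilon v)=A^\top\phi(v)$. The simulated state, $\nu$, $S$ and the deposit locations are functions of the values $y$ withdrawn so far. By Lemma~\ref{lem:thin} and induction, $V\sim\mathcal R(S)$ conditionally on those values. Hence each new $y$ is, conditionally on the earlier ones, an observation of length $\eta$ at the current state.
\end{proof}

\subsection{Smooth drifts}

Let $J=\lfloor n_+/(mR)\rfloor$. We may assume $J\ge1$, since otherwise the theorem holds by enlarging $C$. Split the $\kappa n'$ iterations into at most $J$ blocks of length at most $\lceil N/J\rceil$. Run the routine on the blocks in turn with $\epsilon=J^{-1/4}$. If it stops early, hold the state fixed for the rest of that block. This takes at most $JmR+n'\le n_++n'$ large-batch steps.

Consider a block that starts at $x$, and let $\tilde b$ be the Taylor polynomial of $b$ at $x$ of degree $q-1$. On the ball of radius $\epsilon$ we have $|b-\tilde b|\le C(1+|x|)\epsilon^q$. Replacing $b$ by $\tilde b$ changes an observation of length $t$ by $\frac t2|b-\tilde b|^2$ in Kullback--Leibler divergence. The routine and the stopped baseline both make observations only in the ball, of total length at most $C$. By the chain rule and Pinsker's inequality, the replacement changes each of their laws by at most $C(1+|x|)\epsilon^q$ in total variation. After the replacement the two laws agree, by Lemma~\ref{lem:exact}.

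The simulated block and the unstopped baseline block therefore differ in total variation by at most $C(1+|x|)\epsilon^q$, plus the probability that the baseline evaluates a gradient outside the ball. The distance between the full trajectories is at most the sum of these bounds over blocks, each averaged over the baseline law of $x$. Within a block, gradients are evaluated at most $N/J$ iterations after its start. By Lemma~\ref{lem:moments} and Markov's inequality, the averaged exit probability is at most $C(J^{-1/2}/\epsilon)^q=CJ^{-q/4}$. The total is at most $CJ^{1-q/4}=CJ^{-p}\le Cn_+^{-p}$. \qed

\section{Reproducing the EMA: proof of Theorem~\ref{thm:ema}}
\label{app:ema}

\subsection{Reduction to the final window}

Let $q=5p$, and choose $m$ and nodes $z_1,\dots,z_m$ as in Appendix~\ref{app:path} for this $q$. Let $K$ be the largest multiple of $20m$ with $K^5\le\min(n,M)$. We may assume $K>0$, since otherwise the theorem holds by enlarging $C$. Put
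\begin{equation}\label{eq:scales}
\epsilon=1/K,\qquad L=\kappa K,\qquad\delta=L\eta,\qquad\text{so that}\qquad\delta\le\epsilon^4,\qquad L(1-\rho)\le\epsilon^4.
\end{equation}
As $2K\ge\min(n,M)^{1/5}$, it suffices to achieve total variation $C\epsilon^q$.

Apply Theorem~\ref{thm:path} with exponent $q$, $n'=n-K$ and $n_+=K/20$. This needs $s\ge4q+4=20p+4$. It reproduces $x_{N-L}$ to within $C\epsilon^q$ and leaves $19K/20$ steps. By Lemma~\ref{lem:moments}, $|x_{N-L}|>\epsilon^{-2}$ has probability at most $C\epsilon^q$.

So fix $x=(\theta,\zeta)$ with $|x|\le\epsilon^{-2}$, and renumber the last iterates as $x_0=x,x_1,\dots,x_L$. We must sample $\zeta_L$ to within $C\epsilon^q$ using $19K/20$ large-batch steps.

Write $1-\rho^{L-j}=\bar w\,w_j$, where $\bar w>0$ is chosen so that $\frac1L\sum_{j=1}^Lw_j^2=1$, and let $\mu=\frac1L\sum_jw_j$. By \eqref{eq:scales}, for $0\le i\le L$ the number $1-\rho^i$ lies between $(1-\epsilon^4)\,i(1-\rho)$ and $i(1-\rho)$. Hence
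\begin{equation}\label{eq:slack}
0\le w_j\le2,\qquad
\mu^2\le\frac{\big(\sum_{i<L}i\big)^2}{(1-\epsilon^4)^2\,L\sum_{i<L}i^2}=\frac{3(L-1)}{2(2L-1)(1-\epsilon^4)^2}\le\frac45.
\end{equation}
The bound $\mu^2\le4/5$ is the inefficiency that we exploit. By \eqref{eq:unroll}, $\zeta_L$ is a known affine function of
\[
U=\sum_{j=1}^Lw_ju_j,\qquad u_j=\delta^{-1/2}\sigma(x)^{-1}(\theta_j-\theta_{j-1}),
\]
so it is enough to sample $U$. Define
\begin{gather*}
a=-\sqrt\delta\,\sigma(x)^{-1}\nabla f(x),\qquad
F(v)=-\sqrt\delta\,\sigma(x)^{-1}\big[\nabla f(x+\epsilon v)-\nabla f(x)\big],\\
H(v)=\sigma(x)^{-1}\sigma(x+\epsilon v)-I.
\end{gather*}
The functions $F$ and $H$ vanish at zero, and their derivatives of orders $1,\dots,s$ are bounded by $C$. Let $a'$ be the vector of Taylor coefficients of $F$ at zero of degrees $1,\dots,q-1$, and let $\alpha=(a,a')$. By \eqref{eq:scales} and $|x|\le\epsilon^{-2}$, we have $|\alpha|\le C$. The procedure knows $H$ but not $\alpha$.

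\subsection{An expansion of the law of the EMA}

\begin{lemma}[Expansion]\label{lem:expand}
Let $Z\sim\Nor(0,I_d)$. There is a polynomial $P(\alpha,z)$ that does not depend on $f$, has degree at most $C$ and coefficients bounded by $C\epsilon$, and satisfies $\E P(\alpha,Z)=0$ for all $\alpha$. At the true $\alpha$, for every measurable $g$ with $|g|\le1$,
\[
\big|\E g(U)-\E\big[g(\mu a+Z)\,(1+P(\alpha,Z))\big]\big|\le C\epsilon^q.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a family of recursions.}
Let $\xi_1,\dots,\xi_L$ be the standard Gaussian vectors that drive the window. By \eqref{eq:unroll}, $(x_j-x)/\epsilon^2=o_j+\sum_{i\le j}A_{ji}u_i$, where
\[
o_j=\epsilon^{-2}\begin{pmatrix}0\\(1-\rho^j)(\theta-\zeta)\end{pmatrix},\qquad
A_{ji}=\epsilon^{-2}\sqrt\delta\begin{pmatrix}\sigma(x)\\(1-\rho^{j-i})\,\sigma(x)\end{pmatrix}.
\]
These quantities are known, and they are bounded by $C$ because of \eqref{eq:scales}. For $t\in[0,1]$, set $v_0=0$ and
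\[
\Delta_j=\frac{F(tv_{j-1})}L+\frac{H(tv_{j-1})\,\xi_j}{\sqrt L},\qquad
v_j=o_j+\sum_{i\le j}A_{ji}\Big(\frac aL+\frac{\xi_i}{\sqrt L}+\Delta_i\Big),\qquad
G(t)=\sum_{j}w_j\Delta_j.
\]
At $t=\epsilon$ this is the baseline, with $v_j=(x_j-x)/\epsilon^2$. Thus
\[
U=\mu a+Z+G(\epsilon),\qquad Z=L^{-1/2}\sum_jw_j\xi_j\sim\Nor(0,I_d),\qquad G(0)=0.
\]
For $l=1,\dots,d$, let $D_l=L^{-1/2}\sum_jw_j\,\partial/\partial\xi_{j,l}$. Then $D_lZ$ is the $l$-th unit vector $e_l$, and Gaussian integration by parts reads $\E[D_l\Phi]=\E[Z_l\Phi]$.

\emph{Step 2: derivative bounds.}
We claim that $\partial v_j=\Os(1)$ and $\partial G=\Os(1)$, uniformly in $j$ and $t$, for every mixed derivative $\partial=\partial_t^iD^\gamma$ of total order at most $2q$. We use induction on the order. Since $D_l(\xi_j/\sqrt L)=w_je_l/L$, the chain rule gives
\[
\partial\Delta_j=E_j/L+E_j'\,\xi_j/\sqrt L .
\]
Here $E_j$ and $E_j'$ depend only on $\xi_1,\dots,\xi_{j-1}$. They are bounded by $C|\partial v_{j-1}|$ plus a fixed polynomial in the norms of the lower-order derivatives of $v_{j-1}$. At order zero, this follows from $|F(v)|+|H(v)|\le C|v|$. For $r\ge2$, the Burkholder and Minkowski inequalities and the induction hypothesis yield
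\[
\|\partial v_j\|_{L^r}^2\le C_r+\frac{C_r}L\sum_{i<j}\|\partial v_i\|_{L^r}^2 .
\]
Gr\"onwall's inequality bounds $\partial v_j$, and the same estimate then bounds $\partial G$.

From now on write $G=G(\epsilon)$, and let $G_0=\sum_{1\le i<q}\epsilon^i\,\partial_t^iG(0)/i!$. Taylor's formula in $t$ gives
\begin{equation}\label{eq:G}
\begin{gathered}
D^\gamma G=\Os(\epsilon)\quad\text{for }|\gamma|\le q+1,\\
D^\gamma G_0=\Os(\epsilon)\quad\text{and}\quad D^\gamma(G-G_0)=\Os(\epsilon^q)\quad\text{for }|\gamma|\le q.
\end{gathered}
\end{equation}

\emph{Step 3: the polynomial.}
At $t=0$, $v_j$ is affine in $(a,\xi)$. Also at $t=0$, $\partial_t^i\Delta_j$ is a polynomial in $\xi_j$, the Taylor coefficients of $F$ and $H$ of degree at most $i$, and the derivatives $\partial_t^{i'}v_{j-1}$ with $i'<i$. By induction on $i$, $G_0$ is a polynomial in $(\alpha,\xi)$ with known coefficients, whose degree is bounded independently of $L$. The operators $Z_l-D_l$ commute. Using multi-index notation, define
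\[
\Pi=\sum_{1\le|\gamma|<q}\frac1{\gamma!}\,(Z-D)^\gamma\big(G_0^\gamma\big),\qquad P(\alpha,z)=\E[\Pi\mid Z=z].
\]
We can write $\xi_j=w_jZ/\sqrt L+\xi_j^\perp$ with $\xi^\perp$ independent of $Z$, so $P$ is a polynomial of degree at most $C$. Integration by parts gives $\E P(\alpha,Z)=\E\Pi=0$ for all $\alpha$.

Step 2 used only the bounds on $a$ and on the derivatives of $F$ and $H$. It therefore applies to every $\alpha$ in the unit ball, with $F$ replaced by the polynomial with coefficients $a'$ times a fixed cutoff. So $\sup_{|\alpha|\le1}\E|P(\alpha,Z)|\le C\epsilon$. The left side is a norm on a fixed finite-dimensional space of polynomials. Hence the coefficients of $P$ are $\mathcal O(\epsilon)$.

\emph{Step 4: the error.}
After translating $g$ by $\mu a$, we must show that $\E g(Z+G)=\E[g(Z)(1+\Pi)]+\mathcal O(\epsilon^q)$. It suffices to treat smooth, compactly supported $g$ with $|g|\le1$.

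Let $\chi=\chi_0(|DG|^2)$, where $|DG|$ is the Frobenius norm of the matrix $(D_lG_i)_{l,i}$, and $\chi_0$ is a smooth cutoff equal to one on $[0,1/8]$ and to zero on $[1/4,\infty)$. For $|\gamma|\le q$, the variable $D^\gamma(1-\chi)$ is $\Os(1)$ and vanishes unless $|DG|^2\ge1/8$. By \eqref{eq:G}, that event has probability $\mathcal O(\epsilon^r)$ for every $r$. So $D^\gamma(1-\chi)=\Os(\epsilon^q)$. Up to $\mathcal O(\epsilon^q)$, we may thus replace $\E g(Z+G)$ by
\begin{align*}
\E[\chi\,g(Z+G)]={}&\sum_{|\gamma|<q}\frac1{\gamma!}\E\big[\partial^\gamma g(Z)\,\chi G^\gamma\big]\\
&+\sum_{|\gamma|=q}\frac q{\gamma!}\int_0^1(1-\lambda)^{q-1}\,\E\big[\partial^\gamma g(Z+\lambda G)\,\chi G^\gamma\big]\,d\lambda.
\end{align*}
In the first sum, $\E[\partial^\gamma g(Z)\chi G^\gamma]=\E[g(Z)(Z-D)^\gamma(\chi G^\gamma)]$. By \eqref{eq:G}, replacing $\chi G^\gamma$ by $G_0^\gamma$ costs $\mathcal O(\epsilon^q)$. The first sum is therefore $\E[g(Z)(1+\Pi)]+\mathcal O(\epsilon^q)$.

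For the second sum, note that $T=(I+\lambda DG)^{-1}$ has operator norm at most two on the support of $\chi$. For $\Phi$ supported there and any smooth, compactly supported $\tilde g$, integration by parts gives
\[
\E\big[\partial_i\tilde g(Z+\lambda G)\,\Phi\big]=\E\Big[\tilde g(Z+\lambda G)\sum_l(Z_l-D_l)(T_{il}\Phi)\Big].
\]
Applying this $q$ times, starting from $\Phi=\chi G^\gamma$, removes all derivatives from $g$. Each resulting term contains at least $q$ factors that are components of $G$ or their derivatives of order at most $q+1$, and its other factors are $\Os(1)$. By \eqref{eq:G}, the second sum is $\mathcal O(\epsilon^q)$.
\end{proof}

\subsection{Sampling from the expansion}

Spend $9K/10$ steps at $x$. Multiplying the mean of these gradients by $-\sqrt\delta\,\sigma(x)^{-1}$ gives
\[
\hat a\sim\Nor\big(a,\tfrac{10}9I\big).
\]
Spend the remaining $K/20$ steps equally at the $m$ points $x+\epsilon z_l$. The same transformation gives independent Gaussian vectors with means $a+F(z_l)$, and with known covariances between $C^{-1}I$ and $CI$. Replacing $F$ by its Taylor polynomial of degree $q-1$ moves these means by $\mathcal O(\epsilon^q)$. It therefore changes the law of the data by $\mathcal O(\epsilon^q)$ in total variation, and we may assume it has been done. Interpolating and discarding the constant term then gives $\hat a'\sim\Nor(a',\Gamma)$, independent of $\hat a$, with $\Gamma$ known and bounded by $C$.

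The procedure has now used at most $n$ steps. The next lemma, together with Lemma~\ref{lem:expand}, completes the proof of Theorem~\ref{thm:ema}.

\begin{lemma}[Sampling]\label{lem:sample}
From $\hat\alpha=(\hat a,\hat a')$ one can generate $U'$ such that, for every measurable $g$ with $|g|\le1$,
\[
\big|\E g(U')-\E\big[g(\mu a+Z)\,(1+P(\alpha,Z))\big]\big|\le C\epsilon^q.
\]
\end{lemma}

\begin{proof}
Let $\varsigma=(1-\frac{10}9\mu^2)^{1/2}$. By \eqref{eq:slack}, $\varsigma\ge1/3$. For an independent $\xi\sim\Nor(0,I_d)$, put
\[
\hat U=\mu\hat a+\varsigma\xi,\qquad\tilde\alpha=\Big(\hat a-\frac{10\mu}{9\varsigma}\,\xi,\;\hat a'\Big).
\]
These vectors are jointly Gaussian and uncorrelated, hence independent. We have $\hat U\sim\Nor(\mu a,I)$ and $\tilde\alpha\sim\Nor(\alpha,\tilde\Gamma)$, with $\tilde\Gamma$ known and bounded by $C$. Define
\[
Q(\alpha,u)=\exp\big(-\tfrac12\nabla_\alpha^\top\tilde\Gamma\nabla_\alpha\big)\big[P(\alpha,u-\mu a)\big],\qquad R(\hat\alpha,\xi)=Q(\tilde\alpha,\hat U).
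\]
On polynomials the exponential is a finite sum, and it inverts convolution with $\Nor(0,\tilde\Gamma)$. So $R$ is a known polynomial of degree at most $C$ with coefficients $\mathcal O(\epsilon)$, and $\E[R\mid\hat U]=P(\alpha,\hat U-\mu a)$. Consequently, for every $\alpha$,
\begin{equation}\label{eq:signed}
\E\big[g(\hat U)(1+R)\big]=\E\big[g(\mu a+Z)\,(1+P(\alpha,Z))\big].
\end{equation}
Taking $g=1$ shows that the polynomial $\E[R\mid\hat\alpha]$ has mean zero for every $\alpha$. Gaussian convolution is injective on polynomials, so this polynomial vanishes. If $\varphi$ is the standard Gaussian density, it follows that $\varphi(\xi)(1+R(\hat\alpha,\xi))$ integrates to one for every $\hat\alpha$.

Given $\hat\alpha$, draw $\xi'$ from the density proportional to $\varphi\cdot(1+R)_+$, and return $U'=\mu\hat a+\varsigma\xi'$. The normalizing constant is $1+\int\varphi\,(1+R)_-$, so this density is within $2\int\varphi\,(1+R)_-$ of $\varphi\cdot(1+R)$ in $L^1$. By \eqref{eq:signed}, the error is at most $2\,\E(1+R)_-\le2\,\E|R|^q\le C\epsilon^q$.
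\end{proof}

\section{The first-order barrier: proof of Theorem~\ref{thm:barrier}}
\label{app:barrier}

\subsection{The existing rules}

The scaled run is \eqref{eq:baseline} with $(\eta,\rho)$ replaced by $(h,\rho^\kappa)$. If $M\le1$, then $\eta/(1-\rho)\le h$ and $h/(1-\rho^\kappa)\le h/(1-e^{-1})$. By Lemma~\ref{lem:short}, both runs are within $C/n$ of the same SDE. This gives the upper bound in case (i). In case (ii), $\theta_N$ does not depend on $\rho$, and the same argument applies with $\rho=0$.

\subsection{A family of hard losses}

Our losses depend only on the first coordinate of $\theta$. The other coordinates of the gradients are pure noise and can be counted as internal randomness, so we take $d=1$. Let
\[
\ell=\log n,\qquad\lambda=\frac1{2\sqrt\ell}.
\]
Fix a smooth odd function $\pi$ with $\pi(u)=u$ on $[-1,1]$, $0\le\pi'\le1$, and $\pi'=0$ outside $[-2,2]$. Then $|\pi(u)|\le\min(|u|,2)$. For $|z|\le\ell$, define
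\[
\Psi_z(u)=\log\frac{\cosh(u+z)}{\cosh z},\qquad\bar\Psi=\frac1{2\ell}\int_{-\ell}^{\ell}\Psi_z\,dz.
\]
The function $\bar\Psi$ is even, convex and $1$-Lipschitz, with $\bar\Psi(0)=0$. Its second derivative is $[\tanh(u+\ell)-\tanh(u-\ell)]/(2\ell)$. Therefore
\begin{equation}\label{eq:flat}
\bar\Psi(u)\le\frac{u^2}{2\ell}\quad\text{for all }u,\qquad
\bar\Psi''(u)\ge\frac1\ell-Cn^{-2}\quad\text{for }|u|\le2.
\end{equation}

We use the zero loss, the two linear losses $f_\pm=\mp\lambda\theta$, and the losses $f_z=-\Psi_z(\pi(\lambda\theta))$. Their derivatives of orders $1,\dots,s+1$ are $\mathcal O(\lambda)$, uniformly in $z$, so they belong to $\mathcal F$ for $n\ge n_0$. Let $b_z=-f_z'$. From $\Psi_z''+(\Psi_z')^2=1$ and \eqref{eq:flat}, for every $\theta$,
\begin{equation}\label{eq:info}
\frac1{2\ell}\int_{-\ell}^{\ell}b_z(\theta)^2\,dz\le\lambda^2\Big(1-\frac1\ell\Big)+Cn^{-2}.
\end{equation}
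This bounds the average information in a gradient, wherever it is evaluated.

Fix a parallel procedure. By padding its last step, assume that it makes exactly $N$ draws. Let $\vartheta_1,\dots,\vartheta_N$ be the values of $\theta$ that it queries, and let $y_i$ be $-\eta$ times the $i$-th gradient. Under a loss with $b=-f'$, the conditional law of $y_i$ is $\Nor(\eta\,b(\vartheta_i),\eta)$. Let $P$, $P_\pm$ and $P_z$ be the joint laws of the internal randomness and $(y_i)$ under the zero loss, $f_\pm$ and $f_z$. With $S=\sum_iy_i$,
\begin{equation}\label{eq:lr}
\frac{dP_\pm}{dP}=e^{\pm\lambda S-\lambda^2/2},\qquad
\log\frac{dP_z}{dP}=\sum_ib_z(\vartheta_i)\,y_i-\frac\eta2\sum_ib_z(\vartheta_i)^2 .
\end{equation}
Under $P$ we have $S\sim\Nor(0,1)$.

Let $\Err$ denote the error of the procedure on these losses. Put
\[
\varepsilon=\Err+\tau+n^{-2},
\]
where $\tau=M/n$ in case (i) and $\tau=1/(\kappa n)$ in case (ii). By Lemma~\ref{lem:short}, used with $\rho=0$ in case (ii), we have $|\E g(Y)-\E g(X_1)|\le C\varepsilon$ for each of our losses. Here $dX=b(X)\,dt+dW$, and $g$ is any function whose derivatives of orders $0,\dots,4$ are bounded by $C$.

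Write $\bar Y=\pi(\lambda Y)$. We claim that
\begin{equation}\label{eq:tests}
\begin{gathered}
\E_{P_z}e^{-\Psi_z(\bar Y)}\le e^{-\lambda^2/2}+C\varepsilon,\qquad
\E_{P_\pm}e^{\mp\bar Y}\le e^{-\lambda^2/2}+C\varepsilon,\\
\E_P\bar\Psi(\bar Y)\le\E_P\bar\Psi(\lambda S)+C\varepsilon.
\end{gathered}
\end{equation}
All three test functions are admissible, so it is enough to check the inequalities with $X_1$ in place of $Y$. Since $|b|\le\lambda$, the process $X$ leaves $[-1/\lambda,1/\lambda]$ before time one with probability at most $4e^{-(1/\lambda-\lambda)^2/2}\le Cn^{-2}$. Under $f_z$, It\^o's formula and $\Psi_z''+(\Psi_z')^2=1$ show that $\exp(-\Psi_z(\lambda X_t)+\lambda^2t/2)$ is a bounded martingale up to that exit time. This gives the first inequality. The second follows in the same way from the martingale $\exp(\mp\lambda X_t+\lambda^2t/2)$. The third follows from $\bar\Psi\circ\pi\le\bar\Psi$.

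\subsection{The output must be close to the sum of the observations}

By \eqref{eq:lr} and \eqref{eq:tests}, $\E_Pe^{\pm(\lambda S-\bar Y)}\le1+C\varepsilon$. Average the two signs and use $\cosh u\ge1+u^2/2$ to obtain
\begin{equation}\label{eq:rigid}
\E_P(\lambda S-\bar Y)^2\le C\varepsilon.
\end{equation}

\subsection{Reducing the variance of each step}

Let $t\in(0,1]$ and $n\ge2$. We define an auxiliary law $Q$ by running the procedure on artificial data. In a step with $k\ge1$ queries, the vector of values $y_i$ is drawn afresh from
\[
\Nor\Big(0,\;\eta\Big(I_k-\frac tn\cdot\frac{\mathbf 1\mathbf 1^\top}k\Big)\Big).
\]
Compared with $P$, this multiplies the variance by $1-t/n$ in one direction per step, however large the step is. Each step multiplies the second moment of $dQ/dP$ by at most $(1-t^2/n^2)^{-1/2}$. Hence
\begin{equation}\label{eq:chi}
\KL(Q\|P)\le\chi^2(Q\|P)\le(1-t^2/n^2)^{-n/2}-1\le t^2/n.
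\end{equation}
The points of a step are chosen before any of its values are seen, and these values are conditionally centered. Therefore
\begin{equation}\label{eq:batch}
\E_Q\sum_ib_z(\vartheta_i)\,y_i=0,\qquad\E_QS^2=1-t/n.
\end{equation}
The first identity is where batching matters. It can fail for a sequential algorithm, because the values within a step are correlated under $Q$.

We now bound $\E_Q\bar\Psi(\bar Y)$ from both sides. By \eqref{eq:tests}, Jensen's inequality, \eqref{eq:lr} and \eqref{eq:batch},
\begin{align*}
-\frac{\lambda^2}2+C\varepsilon
&\ge\log\E_Q\Big[e^{-\Psi_z(\bar Y)}\,\frac{dP_z}{dP}\,\frac{dP}{dQ}\Big]\\
&\ge-\E_Q\Psi_z(\bar Y)-\frac\eta2\,\E_Q\sum_ib_z(\vartheta_i)^2-\KL(Q\|P).
\end{align*}
Average over $z\in[-\ell,\ell]$, and use \eqref{eq:info}, \eqref{eq:chi} and $N\eta=1$. This gives
\begin{equation}\label{eq:below}
\E_Q\bar\Psi(\bar Y)\ge\frac{\lambda^2}{2\ell}-\frac{t^2}n-C\varepsilon.
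\end{equation}

For the other side, let $V=\bar\Psi(\bar Y)-\bar\Psi(\lambda S)$. Then $\E_PV\le C\varepsilon$ by \eqref{eq:tests}, and $\E_PV^2\le C\varepsilon$ by \eqref{eq:rigid}. By the Cauchy--Schwarz inequality,
\[
\E_QV\le\E_PV+\sqrt{\chi^2(Q\|P)\,\E_PV^2}\le\frac{t^2}n+C\varepsilon.
\]
Together with \eqref{eq:flat} and \eqref{eq:batch}, this gives
\begin{equation}\label{eq:above}
\E_Q\bar\Psi(\bar Y)\le\frac{\lambda^2}{2\ell}\Big(1-\frac tn\Big)+\frac{t^2}n+C\varepsilon.
\end{equation}

Compare \eqref{eq:below} with \eqref{eq:above}. Since $\lambda^2/(2\ell)=1/(8\ell^2)$, the choice $t=1/(32\ell^2)$ yields
\[
C\varepsilon\ge\frac1n\Big(\frac t{8\ell^2}-2t^2\Big)=\frac1{512\,n\log^4n}.
\]
In both cases of the theorem, $\tau\le c/(n\log^4n)$. For $c$ small enough and $n_0$ large enough, the terms $\tau$ and $n^{-2}$ in $\varepsilon$ can be absorbed. We conclude that $\Err\ge c/(n\log^4n)$. \qed

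\end{document}
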